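# One Threshold, Many Equilibria: How Informed Followers Can Break Equilibrium Selection in a Global Game with a Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic global games are usually solved in threshold strategies. We ask what this restriction loses in the leadership game of Kyriazis and Lou (2023), which has linear payoffs, a uniform prior and Gaussian signals. Let the followers be better informed than the leader, and let the noises vanish at a fixed ratio. The monotone equilibrium is eventually unique. Yet, for all but finitely many ratios, the number of perfect Bayesian equilibria grows without bound and there is a continuum of limit outcomes. In those we construct, coordination fails with positive probability on a whole interval of states. In contrast, the equilibrium is unique and efficient when the leader knows the state. If her informational advantage is finite but large enough, her rule is exponentially close to the efficient one in every equilibrium.

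## 1 Introduction

Global games are widely used to study bank runs, currency attacks and team production because they make a single prediction. When private information is precise, agents coordinate on one action below a critical state and on the other above it. In many applications, however, somebody visible moves first, and her action reveals part of what she knows. Iterated dominance then no longer selects an outcome. The usual response is to restrict attention to monotone strategies and to study the resulting threshold.

Kyriazis and Lou (2023) examine this practice in a game between a leader and a team of followers. They show that precise information makes both actions rationalizable for a range of types, and conclude that informed followers can undermine leadership. They turn to rationalizability partly because they cannot exclude non-monotone equilibria (see their Sections 3.4 and 6). This leaves a basic question open. Is the indeterminacy due to the weak solution concept, or does the global game fail to select an equilibrium?

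We show that the answer depends on who is better informed. We keep their model, with linear payoffs, a uniform prior and Gaussian noise. Let $\gamma$ be the ratio of the followers' noise to the leader's, and let $\sigma$ be the overall noise level.

Our main result concerns $\gamma<1$. For small $\sigma$ there is exactly one monotone equilibrium. For all but finitely many such ratios, there are also at least of order $1/\sigma$ other equilibria, in which the leader and the followers switch repeatedly between effort and shirking as their signals rise. The differences among these equilibria survive as the noise vanishes. For every sufficiently small $\ell>0$, some sequence of equilibria has a band of states of length $\ell$ on which play remains random in the limit. At every state in the band, the leader is abandoned by her whole team with positive probability.

The mechanism rests on a comparison of two variances. A follower's signal has variance $\sigma_L^2+\sigma_F^2$ in the eyes of the leader and $2\sigma_F^2$ in the eyes of another follower. When $\gamma<1$, a distant pocket of shirking types therefore worries the leader much more than it worries the followers. She becomes more cautious, which makes her effort better news, which in turn sustains effort at states below the monotone threshold. We build equilibria from long chains of such pockets.

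A well-informed leader is in a different position. If she knows the state, the efficient equilibrium is the only one, however precise the followers' signals are. Thus the inefficiency in the main model of Kyriazis and Lou never occurs in equilibrium. With $n$ followers and $\gamma$ finite but large enough, she exerts effort at every signal above $e^{-\gamma^2/(16n)}$, in every equilibrium and at every noise level.

### 1.1 Related Literature

Limit uniqueness in static global games is due to Carlsson and van Damme (1993) and Frankel, Morris and Pauzner (2003); see also Morris and Shin (2003). In static monotone supermodular games the extremal equilibria are monotone (Van Zandt and Vives, 2007), so a unique monotone equilibrium is the unique equilibrium. Our main result shows that this inference can fail, even in the limit, once one player moves first.

Corsetti, Dasgupta, Morris and Shin (2004), in their sequential game, and Dasgupta (2007) study two-stage global games in monotone strategies. Kyriazis and Lou (2023) is the closest paper. Their equilibrium uniqueness result requires the noise to be large enough for rationalizable play to be unique. For small noise they obtain multiplicity of rationalizable play only.

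It is known that endogenous information can restore multiplicity. In Angeletos, Hellwig and Pavan (2006), it comes from signaling by a policy maker whose interests conflict with those of the agents. In Angeletos, Hellwig and Pavan (2007), learning produces several monotone equilibria. Shadmehr and Bernhardt (2017) find non-monotone equilibria in a static coordination game with information aggregation. In our setting the players share a payoff function, there are two dominance regions, every history is on path, and the multiplicity cannot be seen among monotone strategies. Our argument for a perfectly informed leader is close in spirit to Komai, Stegeman and Hermalin (2007).

On the methodological side, reducing a pattern to a balance of small interactions between distant transitions is an idea from the study of phase transitions (Carr and Pego, 1989; see also Nakashima and Tanaka, 2003, on clusters of transitions). We also use the variation-diminishing property of the Gaussian kernel (Karlin, 1968).

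### 1.2 Organization of the Paper

Section 2 describes the game. Section 3 states and explains the main result. Section 4 treats a well-informed leader, and Section 5 concludes. Appendix A contains the proofs.

## 2 The Model

A leader (she) and $n\ge2$ followers (he) each choose between effort, $\mathcal E$, and shirking, $\mathcal N$. The leader chooses first. The followers see her action and then choose simultaneously. Shirking pays zero. Effort pays player $i$
$$\theta+A_{-i}-1,$$
where $A_{-i}$ is the fraction of the other $n$ players who exert effort. It is efficient for everybody to exert effort when $\theta>0$ and for nobody to do so when $\theta<0$.

The state $\theta$ has the improper uniform prior on $\mathbb R$. The leader observes $x_L=\theta+\sigma_L\varepsilon_L$, and follower $j$ observes $x_j=\theta+\sigma_F\varepsilon_j$. The noises are independent standard Gaussians, $\sigma_F>0$ and $\sigma_L\ge0$. The case $\sigma_L=0$ is the main model of Kyriazis and Lou (2023), and $\sigma_L>0$ is their extension.

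An *equilibrium* is a perfect Bayesian equilibrium in measurable strategies, which may be mixed or asymmetric. We identify strategies that agree almost everywhere. Effort is dominant for the leader when $x_L>1$, and shirking is dominant when $x_L<0$. Hence Bayes' rule determines all beliefs. An equilibrium is *monotone* if it is symmetric and, after each history, players exert effort exactly above a threshold.

We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and $\lambda=\phi/\Phi$. Recall that $-1<\lambda'<0$.

## 3 Analysis and Main Results

Throughout this section $\sigma_L>0$. Put
$$\sigma^2=\sigma_L^2+\sigma_F^2,\quad \gamma=\frac{\sigma_F}{\sigma_L},\quad \rho=\frac{\sigma_F^2}{\sigma^2},\quad \kappa=1-\rho,\quad \alpha=\frac{\gamma}{\sqrt{2+\gamma^2}},\quad m=\frac{n-1}{n}.$$
The condition $\gamma<1$ is equivalent to $\rho<1/2$.

### 3.1 Equilibrium Behavior

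We measure signals in units of $\sigma$, writing $y=x_L/\sigma$ and $x=x_j/\sigma$. Let $(Z,W)$ be a centered Gaussian vector with
$$\operatorname{Var}Z=1,\qquad \operatorname{Var}W=2\rho,\qquad \operatorname{Cov}(Z,W)=\rho .$$
Suppose that the leader exerts effort on a set $A$ of signals and that, after $\mathcal E$, the followers shirk on a set $S$.

#### Follower Problem

Given $x$, the signals of the leader and of another follower are distributed as $(x+Z,x+W)$. The payoff to effort after $\mathcal E$, multiplied by the probability of that history, is
$$\pi_F(x)=\mathbb E\Big[\mathbf 1_A(x+Z)\big(\sigma x+\sigma\rho Z-m\mathbf 1_S(x+W)\big)\Big].\tag{1}$$
His expected loss from miscoordination is $I_F(x)=m\Pr(x+W\in S\mid x+Z\in A)$.

#### Leader Problem

The leader's expected loss from miscoordination is $I_L(y)=\Pr(y+Z\in S)$, and her payoff to effort is
$$\pi_L(y)=\sigma y-I_L(y).\tag{2}$$

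It is enough to study such pairs of sets.

**Lemma 1.** *In every equilibrium the leader's strategy is pure, all followers use the same pure strategy after $\mathcal E$, and $A=\{\pi_L>0\}$ and $S=\{\pi_F<0\}$. Conversely, every pair $(A,S)$ satisfying these two equalities is part of a symmetric pure equilibrium.*

We call the boundary points of $A$ *leader cutoffs* and those of $S$ *follower cutoffs*. At a cutoff $t$, write $I(t)$ for the corresponding loss. Indifference at $t$ means
$$\sigma t+\sigma k(t)=I(t),\tag{3}$$
where $k(t)=0$ for the leader and $k(t)=\rho\,\mathbb E[Z\mid t+Z\in A]$ for a follower.

Suppose that $S=(-\infty,x)$ and $A=(x+z,\infty)$. Since $\Pr(W<0\mid Z)=\Phi(-\alpha Z)$, the losses at the leader cutoff and the follower cutoff are, respectively,
$$\Phi(-z)\qquad\text{and}\qquad M(z)=m\,\mathbb E[\Phi(-\alpha Z)\mid Z>z].$$

**Lemma 2.** *There is a number $z^*$ such that $\Phi(-z)-M(z)$ has the sign of $z^*-z$. It satisfies $0<z^*<\sqrt{(2+\gamma^2)\log4}$, and $\theta^*:=\Phi(-z^*)<m/2$. Moreover, $M'(z^*)=-J\phi(z^*)$, where*
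$$J=\frac{m\Phi(-\alpha z^*)-\theta^*}{\theta^*}\in(0,1).$$

### 3.2 Main Results

Monotone strategies give the familiar conclusion.

**Proposition 1.** *Fix $n$ and $\gamma>0$. For all sufficiently small $\sigma$ there is exactly one monotone equilibrium. In the original units, the leader's threshold and the followers' threshold after $\mathcal E$ converge to $\theta^*$ as $\sigma\to0$.*

The full set of equilibria behaves very differently.

**Theorem 1.** *For each $n\ge2$ there is a finite set $\Gamma_n$ with the following property. Fix $\gamma\in(0,1)\setminus\Gamma_n$. Then there are constants $\tau,C>0$ for which (i) and (ii) hold.*

*(i) For every $\sigma>0$ and every integer $N$ with $1\le N\le\tau/\sigma$, there is an equilibrium in which the followers' response to $\mathcal E$ switches exactly $4N+1$ times. The lowest and highest values of $x_L$ at which the leader switches, $\theta_-$ and $\theta_+$, satisfy*
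$$N\sigma\le\theta^*-\theta_-\le C\sqrt{N\sigma},\qquad N\sigma\le\theta_+-\theta^*\le C\sqrt{N\sigma}.$$

*(ii) For every $\ell\in(0,2\tau]$ there are an interval $(\underline\theta,\overline\theta)$ of length $\ell$ containing $\theta^*$, a sequence $\sigma\to0$, and equilibria along that sequence such that, conditional on the state $\theta$:*

- *if $\theta<\underline\theta$, the probability that the leader shirks tends to one;*
- *if $\theta>\overline\theta$, the probability that everybody exerts effort tends to one;*
- *if $\underline\theta<\theta<\overline\theta$, each of three events has probability bounded away from zero: the leader shirks; everybody exerts effort; the leader exerts effort and all followers shirk.*

Along a further subsequence in (ii), the leader's probability of effort converges weak$^*$ as a function of $\theta$. By Fatou's lemma, the limit lies strictly between zero and one almost everywhere on the band. It equals zero or one off the band. Different values of $\ell$ therefore give different limit outcomes, and none of them is the monotone outcome.

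### 3.3 Caution as a Signal: Why Multiplicity Happens

Call a joint switch of the leader and the followers an *edge*. Its *width* $z$ is the distance between the two cutoffs, and it measures the leader's margin of safety. The monotone equilibrium is a single edge located at about $\theta^*$. An edge can sit elsewhere only if distant behavior shifts the marginal types' losses.

Suppose that a pocket of shirking followers lies far inside the effort region, and that the marginal leader gives it probability $X$. When $\gamma<1$, the marginal follower gives it a much smaller probability. Suppose also that another effort region lies beyond the shirking region, and that the marginal leader gives it probability $Y$. Put
$$\zeta=z-z^*,\qquad f=\phi(z^*),\qquad b=(m-\theta^*)/\theta^*>0 .$$
To first order, the two losses are
$$I_L\approx\theta^*-f\zeta+X-Y,\qquad I_F\approx\theta^*-Jf\zeta+bY.$$
The term $bY$ appears because effort may now come from a distant type of the leader. In that event the follower places the state between her signal and his own, where his colleagues shirk.

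Both losses must approximately equal the state $\theta$ at the edge. Eliminating $\zeta$ gives
$$(1-J)(\theta-\theta^*)\approx(b+J)Y-JX.\tag{4}$$
So a pocket lets an edge sit below $\theta^*$, and a neighboring effort region lets it sit above $\theta^*$.

Our equilibria have $N$ bounded effort regions, each with a pocket near its middle, followed by an unbounded effort region. From left to right, $Y$ rises from zero and $X$ falls to zero, at the rates required by (4).

The difficulty is that $N$ is of order $1/\sigma$. The errors in (4) do not then vanish with $\sigma$, while the state changes very little from one edge to the next. The proof uses the fact that consecutive edges are nearly mirror images of each other, so that their errors nearly cancel.

### 3.4 Discussion

The equilibria of Theorem 1 are pure and symmetric and use no public signal. Away from the cutoffs, the leader's choice and the followers' response to effort are strict best responses. No history is off path, so restrictions on off-path beliefs cannot remove them.

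The theorem does not describe all equilibria, and the bands it constructs may be short. The set $\Gamma_n$ comes from a nondegeneracy condition in the proof. We do not know whether any ratio actually has to be excluded.

## 4 The Well-Informed Leader

When the leader knows the state, non-monotone equilibria do not exist.

**Proposition 2.** *Let $\sigma_L=0$. For every $\sigma_F>0$ the equilibrium is unique. The leader exerts effort if and only if $\theta>0$, and all followers imitate her.*

Kyriazis and Lou show that, as $\sigma_F\to0$, shirking is rationalizable for this leader at states up to $(n-1)/(2n)$. By Proposition 2, such behavior requires some player to misjudge another's strategy.

The conclusion holds approximately when the leader is slightly uncertain, uniformly in the noise level.

**Proposition 3.** *For each $n$ there is $\gamma_n$ such that the following holds in every equilibrium, for all $\gamma\ge\gamma_n$ and all $\sigma>0$. The leader exerts effort whenever $x_L>e^{-\gamma^2/(16n)}$. Whenever she exerts effort, she expects each follower to shirk with probability at most $e^{-\gamma^2/(16n)}$.*

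The order $\gamma^2$ of the exponent cannot be improved, since $\theta^*>\Phi\big(-\sqrt{(2+\gamma^2)\log4}\big)$ by Lemma 2.

## 5 Conclusion

In this model, informed followers can undermine leadership in equilibrium, and what matters is their precision relative to the leader's. With a large enough advantage, she is followed with high probability in every equilibrium. When she is less informed than they are, apart from finitely many ratios, vanishing noise does not select an outcome, although an analysis in threshold strategies would suggest that it does.

Two questions remain open. One is whether the equilibrium is exactly unique for small noise at ratios $\gamma\ge1$. The other is whether similar equilibria exist under regime-change payoffs, such as those of Corsetti et al. (2004).

## Appendix A: Proofs

### Proof of Lemma 1

Let $\beta_j(x)$ be the probability that follower $j$ shirks after $\mathcal E$. The leader's payoff $\sigma y-n^{-1}\sum_j\mathbb E\beta_j(y+Z)$ is real analytic, negative for $y<0$ and positive for $y>1/\sigma$. Its zeros are isolated, so her strategy is pure and $(1/\sigma,\infty)\subset A\subset(0,\infty)$.

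Let $\phi_\rho$ be the centered Gaussian density with variance $\rho$. Let $a(\omega)>0$ be the probability that $y\in A$ when $\theta=\sigma\omega$. Follower $j$'s payoff, multiplied by the probability of $\mathcal E$, is
$$\pi_j=\phi_\rho*\big(a\cdot(\phi_\rho*\psi_j)\big),\qquad \psi_j(s)=\sigma s-\frac1n\sum_{i\ne j}\beta_i(s).\tag{A.1}$$

His posterior mean of $\theta$ is $\sigma\kappa x+\sigma\rho\,\mathbb E[y\mid x,\,y\in A]$. The second term is nondecreasing in $x$ by the monotone likelihood ratio property. So he shirks for very low $x$ and exerts effort for very high $x$.

Hence $d=\beta_j-\beta_i$ has compact support. Optimality gives $d\cdot(\pi_j-\pi_i)\le0$ pointwise. Integrating and using (A.1), we get
$$\frac1n\int a\,(\phi_\rho*d)^2\le0.$$
Thus $\phi_\rho*d=0$, and $d=0$ almost everywhere. The common payoff is analytic and not identically zero, so the common strategy is pure.

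For the converse we need only specify play after $\mathcal N$, which does not affect the leader's payoff. Let $S_0=\emptyset$. Let $S_{i+1}$ be the set of types who strictly prefer to shirk after $\mathcal N$ when the others shirk on $S_i$. These sets increase. By monotone convergence, shirking exactly on their union is a best response to itself. ∎

### Proof of Lemma 2

Let $V(z)=\Phi(-z)[\Phi(-z)-M(z)]$. Then
$$V'(z)=\phi(z)\,[m\Phi(-\alpha z)-2\Phi(-z)].$$
The ratio $\Phi(-\alpha z)/\Phi(-z)$ is at most one for $z\le0$. For $z>0$ it increases to infinity, since its logarithmic derivative is $\lambda(-z)-\alpha\lambda(-\alpha z)>0$. So $V$ first decreases and then increases to $V(\infty)=0$.

Since $M(z)<m/2$ for $z\ge0$, we have $V(0)>0$. Hence $V$ has a unique zero $z^*$, with $z^*>0$, $V'(z^*)<0$ and $\theta^*=M(z^*)<m/2$.

The inequality $V'(z^*)<0$ says that $J<1$. The inequality $M(z^*)<m\Phi(-\alpha z^*)$ says that $J>0$. The formula for $M'(z^*)$ follows by differentiation. Finally, $\Phi(-s)/\phi(s)$ is decreasing, so
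$$\exp\Big(\frac{z^{*2}}{2+\gamma^2}\Big)=\frac{\phi(\alpha z^*)}{\phi(z^*)}\le\frac{\Phi(-\alpha z^*)}{\Phi(-z^*)}<\frac2m\le4 .\qquad∎$$

### Proof of Proposition 1

Against monotone strategies, each player's conditional payoff to effort increases from $-\infty$ to $\infty$ in the player's own signal. So thresholds are finite, and the indifference conditions are necessary and sufficient.

Let $y$ be the leader's cutoff and $y-z$ the followers' cutoff after $\mathcal E$. By (3), $\sigma y=\Phi(-z)$ and
$$\Phi(-z)-M(z)=\sigma[z-\rho\lambda(-z)].$$
The bracket is negative for $z\le0$ and positive for large $z$. By Lemma 2, all solutions lie in a compact set that does not depend on $\sigma$. The left side has a single zero, which is simple. So for small $\sigma$ the solution is unique, and it tends to $z^*$.

Let $y+s$ be the followers' cutoff after $\mathcal N$. It solves
$$\sigma y+\sigma[s-\rho\lambda(-s)]=\frac1n+mR(s),\qquad R(s)=\mathbb E[\Phi(-\alpha Z)\mid Z<-s]\in(\tfrac12,1).$$
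A solution exists by continuity. For small $\sigma$ we have $\sigma y<m/2$, so every solution has $s>1/(n\sigma)$. On that range the left side has slope at least $\sigma\kappa$, while $R'(s)\le\lambda(-s)\Phi(-\alpha s)=o(\sigma)$. Hence the solution is unique. ∎

### Pockets

A *pocket* with center $c$ has $S=(c-w,c+w)$. It is *shallow* if $A=\mathbb R$. It is *deep* if $A=\mathbb R\setminus[c-h+e,\,c+h+e]$ with $h>0$. We call $e$ its *tilt*.

A pocket without tilt is *regular* if three conditions hold:

- $I=\theta^*$ at all its cutoffs.
- $I_L<\theta^*$ exactly on $A$.
- The derivative of the cutoff losses with respect to the pocket's dimensions is invertible. This is the derivative of $I_F$ in $w$ for a shallow pocket, and of $(I_L,I_F)$ in $(w,h)$ for a deep one.

**Lemma 3.** *For all but finitely many $\rho\in(0,1/2)$ there is a regular pocket. If it is deep, then $h-w<z^*$.*

*Proof.* By Lemma 2, $z^*$ and $\theta^*$ are analytic in $\rho\in(0,1)$. For $h\in\mathbb R$, let $w=w(h,\rho)>0$ solve
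$$\Phi(w-h)-\Phi(-w-h)=\theta^*.$$
This function is analytic, even in $h$, and smallest at $h=0$. Also $h-w<z^*$, and $h-w\to z^*$ as $h\to\infty$. Define the analytic function
$$\Pi(h,\rho)=\theta^*-m\Pr(-2w<W<0)-\int_{-h-w}^{h-w}\phi(s)\big[\theta^*-m\Pr(-2w<W<0\mid Z=s)\big]\,ds .$$
For $h\ge0$, put $E=\mathbb R\setminus[-h-w,h-w]$. Then $\Pi=\Pr(Z\in E)(\theta^*-I_F)$, where $I_F$ is evaluated at a follower cutoff of the pocket.

A simple positive zero of $\Pi(\cdot,\rho)$ gives a regular deep pocket. Indeed, the leader's loss has positive derivative in $w$, and along its level curve the follower's loss has nonzero derivative.

If $\Pi(0,\rho)<0$, then $m\Pr(-2w<W<0)=\theta^*$ for some $w<w(0,\rho)$. This gives a regular shallow pocket, because the left side has positive derivative in $w$ and $\max I_L=2\Phi(w)-1<\theta^*$.

It therefore suffices to show that
$$\nu(\rho)=\#\{\text{simple positive zeros of }\Pi(\cdot,\rho)\}+\mathbf 1\{\Pi(0,\rho)<0\}$$
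is odd for all but finitely many $\rho\le1/2$.

The function $\theta^*-m\Phi(-\alpha s)$ integrates to zero against $\phi$ on $(z^*,\infty)\subset E$. It is at most $-J\theta^*$ for $s\le z^*$. Hence, for $h\ge0$,
$$\Pi(h,\rho)\le-J\theta^*\Phi(-h-w)+m\Pr(Z\in E,\ W\le-2w).\tag{A.2}$$
Note that $h+w<2w+z^*$, and that $W$ given $Z$ is Gaussian with mean $\rho Z$ and variance $1-\kappa^2$. We record three facts.

(a) *$\Pi<0$ for large $h$, locally uniformly in $\rho\in(0,1)$.* For large $h$ we have $h-w>0$. The part $Z>h-w$ then contributes at most $\Phi(-2w/\sqrt{1-\kappa^2})=o(\Phi(-h-w))$ to the probability in (A.2). Conditional on $Z<-h-w$, the variable $W+2\rho w$ is bounded in probability, so $W\le-2w$ has vanishing conditional probability. This part is therefore also $o(\Phi(-h-w))$.

(b) *For small $\rho$, $\Pi<0$ for all $h\ge0$, so $\nu=1$.* By Lemma 2, $z^*$ stays bounded as $\rho\to0$. Hence $w$ stays bounded away from zero, and
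$$J\theta^*=m\,\mathbb E[\Phi(-\alpha z^*)-\Phi(-\alpha Z)\mid Z>z^*]\ge c\sqrt\rho .$$
Thus (A.2) gives $\Pi\le-c\sqrt\rho\,e^{-Cw^2}+e^{-w^2/\rho}<0$, with constants $c,C>0$ independent of $h$ and of small $\rho$.

(c) *If $\Pi(0,\rho)=0$, then $\partial_h\Pi(0,\rho)>0$.* In this case
$$\partial_h\Pi(0,\rho)=2m\phi(w)\big[\Pr(-2w<W<0\mid Z=-w)-\Pr(-2w<W<0)\big].$$
Conditioning moves the mean of $W$ from $0$ to $-\rho w$, toward the center of the interval, and reduces its variance. Both changes raise the probability of the interval.

Now fix $\rho_0\in(0,1)$. By (a) and analyticity, $\Pi(\cdot,\rho_0)$ has finitely many zeros in $[0,\infty)$. For $\rho$ near $\rho_0$, all nonnegative zeros lie near these.

Near a positive zero, the Weierstrass preparation theorem writes $\Pi$ as a nonvanishing function times a monic polynomial in $h$, with coefficients real analytic in $\rho$. The number of simple complex roots of this polynomial is constant on a punctured neighborhood of $\rho_0$. To see this, take its square-free factorization over the field of meromorphic germs; the discriminants and resultants of the factors are nonzero germs. Nonreal simple roots come in conjugate pairs. So the number of simple real roots has constant parity on the punctured neighborhood.

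If $\Pi(0,\rho_0)\ne0$, the indicator in $\nu$ is locally constant. If $\Pi(0,\rho_0)=0$, then by (c) there is a single simple zero near $h=0$. It is positive exactly when $\Pi(0,\rho)<0$, so this zero and the indicator together contribute $0$ or $2$.

Thus $\nu$ has constant parity on a punctured neighborhood of every point. By connectedness, its parity is constant outside a set with no accumulation point in $(0,1)$. Fact (b) completes the proof. ∎

Let $\Gamma_n$ be the set of ratios $\gamma<1$ with no regular pocket. Until the end of the proof of Theorem 1, fix $\gamma\in(0,1)\setminus\Gamma_n$ and a regular pocket with dimensions $w^*$ or $(w^*,h^*)$. If it is shallow, omit all references below to $h$, to tilts, and to the leader cutoffs of pockets.

### Chains

We assemble $(A,S)$ from three kinds of *blocks*.

- A *rising edge* is locally $S=(-\infty,x)$ and $A=(x+z,\infty)$. Its *shape* is $\zeta=z-z^*$.
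- A *falling edge* is the mirror image of a rising edge.
- A *pocket* has shape $(\xi,e)$, where $\xi=(w-w^*,h-h^*)$.

A *chain* is a finite stretch of the periodic pattern: rising edge, pocket, falling edge, rising edge, and so on. Consecutive blocks are separated by *gaps* of two kinds.

- An *inner gap* runs from the leader cutoff of an edge to the nearer follower cutoff of the adjacent pocket.
- An *outer gap* runs from the midpoint of a falling edge to the midpoint of the next rising edge. We say that these two edges *face* each other.

Away from the blocks, inner gaps lie in $A\setminus S$ and outer gaps lie in $S\setminus A$.

A gap of length $g$ has *force* $\Phi(-g)$. We write $X$ for inner forces and $Y$ for outer forces. The two unbounded ends of a chain count as infinite gaps, with force zero. Shapes and forces are the *coordinates* of the chain, and they determine it up to translation.

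A chain is *$\delta$-small* if all its coordinates are at most $\delta$ in absolute value. Its gaps are then at least $g_\delta=-\Phi^{-1}(\delta)$. For two blocks or gaps $o,o'$, let $D(o,o')$ be the total length of the gaps strictly between them. In this notation a cutoff or coordinate stands for the block or gap it belongs to.

Below, $c$ and $C$ denote positive constants that depend only on $n$, $\gamma$ and the chosen pocket. The symbol $\eta$ denotes a quantity that tends to zero with $\delta$, uniformly over all $\delta$-small chains of any length.

At each cutoff $t$ define a linear function $\Lambda(t)$ of the coordinates as follows.

| Cutoff $t$ | $\Lambda(t)$ |
|---|---|
| leader cutoff of an edge | $-f\zeta+X-Y$ |
| follower cutoff of an edge | $-Jf\zeta+bY$ |
| right ($+$) or left ($-$) leader cutoff of a pocket | $P_L(\xi)\pm c_1e$ |
| right ($+$) or left ($-$) follower cutoff of a pocket | $P_F(\xi)\pm c_2e+c_3X^\pm$ |

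Here $X$ and $Y$ are the forces adjacent to the edge, and $X^\pm$ are the forces to the right and left of the pocket. The shape terms are the derivatives of $I(t)$ for an isolated block at shape zero. By regularity, $(P_L,P_F)$ is invertible. Also $c_1=\phi(w^*+h^*)-\phi(w^*-h^*)\ne0$. Finally, $c_3=\theta^*/\Pr(t+Z\in A)>0$, evaluated at the regular pocket.

Define the remainder
$$r(t)=I(t)-\theta^*-\Lambda(t).$$
Suppose that $t$ belongs to an edge of shape $\zeta$ that faces an edge of shape $\zeta'$ across a gap $g$. Let $\tilde r(t)$ be the remainder obtained when $\zeta'$ is replaced by $\zeta$. In all other cases let $\tilde r(t)=r(t)$.

**Lemma 4.** *In a $\delta$-small chain:*

*(a) $|\partial\tilde r(t)/\partial o|\le\eta e^{-D(t,o)}$ for every coordinate $o$.*

*(b) $|r(t)-\tilde r(t)|\le\eta e^{-g}|\zeta-\zeta'|$.*

*(c) $|\tilde r(t)|$ is at most $\eta$ times the sum of the absolute shape coordinates of $t$'s block and its two adjacent forces. In particular, $|r(t)|\le C\eta\delta$.*

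*Proof.* Losses are translation invariant, so we hold $t$ fixed and move the other cutoffs. Consider moving one cutoff $s$.

If $t$ is a leader cutoff, $I(t)$ changes at rate $\pm\phi(s-t)$ when $s$ is a follower cutoff. It does not change when $s$ is a leader cutoff.

If $t$ is a follower cutoff, then $p=\Pr(t+Z\in A)\ge c$. Moving a leader cutoff $s$ so as to enlarge $A$ changes $I(t)$ at rate
$$\frac{\phi(s-t)}{p}\Big[m\Pr(t+W\in S\mid Z=s-t)-I(t)\Big].\tag{A.3}$$
Moving a follower cutoff changes it at rate $O(e^{-(s-t)^2/(4\rho)})$.

All these rates are $O(\phi(s-t))$. Each block has at most four cutoffs, and $|s-t|\ge D(t,s)-C$. So the total rate of all cutoffs beyond a given distance is at most a constant times $\phi$ of that distance.

*Remote coordinates.* Let $D=D(t,o)>0$, so that $D\ge g_\delta$. A shape coordinate moves only the cutoffs in or beyond its block, at bounded speed. Its effect is $O(\phi(D-C))$. The force of a gap $g$ moves the cutoffs beyond that gap at speed $1/\phi(g)$. Its effect is
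$$O\big(\phi(D+g-C)/\phi(g)\big)=O(\phi(D-C)).$$
Both are at most $\eta e^{-D}$. The same bound applied to $\zeta'$ proves (b).

*The shape of $t$'s block.* Cutoffs in other blocks contribute $O(\phi(g_\delta-C))$. As $\delta\to0$, the contribution of the block's own cutoffs converges uniformly to its value for the isolated block at shape zero. That value is the coefficient in $\Lambda(t)$.

*An adjacent force.* Let the gap be $g$. Raising its force moves everything beyond it toward $t$ at speed $1/\phi(g)$. Cutoffs of the same kind as $t$ contribute at most
$$Ce^{-(g-C)^2/(4\rho)}/\phi(g)\le\eta,$$
because $\rho<1/2$. Cutoffs of the other kind at distance at least $g+c$ contribute at most $C\phi(g+c)/\phi(g)\le\eta$.

The numbers $w^*$ and $z^*+w^*-h^*$ are positive, and $\tilde r$ is computed with facing edges of equal width. So a cutoff of the other kind lies beyond the gap and within distance $g+c$ of $t$ in only four cases. In each, it is unique and at distance exactly $g$.

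1. The cutoff $t$ is the leader cutoff of an edge and the gap is inner. Then $S$ grows, and the contribution is $1$.
2. The cutoff $t$ is the leader cutoff of an edge and the gap is outer. Then $S$ shrinks, and the contribution is $-1$.
3. The cutoff $t$ is the follower cutoff of an edge and the gap is outer. Then $A$ grows. Given $Z=s-t$, the signal $t+W$ has fixed variance and mean $t+\rho(s-t)$, deep inside the gap. So the conditional probability in (A.3) tends to one, and the contribution tends to $(m-\theta^*)/\theta^*=b$.
4. The cutoff $t$ is the follower cutoff of a pocket on the side of the gap. Then $A$ shrinks. The conditional probability in (A.3) tends to zero, and the contribution tends to $c_3$.

These are the force coefficients in $\Lambda(t)$, which proves (a). For (c), send the two adjacent forces to zero and then the shape to zero. At that point $\tilde r(t)=0$. ∎

The rows of the table divide the cutoffs into *families*. Two consecutive members of a family are *neighbors*.

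Call a chain *$K$-slow* if every tilt is at most $K\sigma$ in absolute value and
$$|o-o'|\le K\sigma\,(1+D(o,o'))$$
whenever $o,o'$ are the shapes of consecutive edges, the vectors $\xi$ of consecutive pockets, consecutive inner forces, or consecutive outer forces. The zero forces at the two ends are included.

**Lemma 5.** *In a $\delta$-small, $K$-slow chain, any two neighbors $t,t'$ satisfy*
$$|r(t)-r(t')|\le C\eta K\sigma\,(1+D(t,t')).$$

*Proof.* By Lemma 4(b), $|r-\tilde r|\le\eta K\sigma$. It is therefore enough to compare $\tilde r(t)$ and $\tilde r(t')$.

Reflect the chain so that $t'$ is carried to $t$. Reflection preserves remainders and reverses tilts. Because $t$ and $t'$ are neighbors, the original and reflected chains have the same pattern of blocks around $t$. On each side, match their blocks and gaps outward, up to and including the first gap that is infinite in either chain.

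In each of the two chains, lengthen every matched gap to the larger of its two values. Do this one gap at a time, working outward from $t$. The resulting chains differ only in their shapes. Then change the shapes of one into those of the other. All intermediate chains are $\delta$-small.

Let $D_j$ be the total length of the lengthened gaps between $t$ and matched position $j$. Let $\Delta_j$ be the original difference between the coordinates at that position. When position $j$ is changed, the gaps nearer to $t$ have already been lengthened. So Lemma 4(a) gives
$$|\tilde r(t)-\tilde r(t')|\le C\eta\sum_je^{-D_j}|\Delta_j| .$$

In the original chain, the two objects matched at position $j$ are separated by gaps of total length at most $D(t,t')+2D_j$. Add the slowness inequalities between them, noting that each gap has length at least one. For tilts, use their direct bound. This gives
$$|\Delta_j|\le CK\sigma\,(1+D(t,t')+D_j).$$
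Finally, $\sum_je^{-D_j}(1+D_j)\le C$, because $D_j$ grows by at least one with each gap crossed. ∎

### Proof of Theorem 1

We choose $\delta$ small, and then $\tau<\delta$ small. Let $N\ge1$ and $N\sigma\le\tau$.

*Proof of Part (i).*

**Step 1: A box of chains.** Consider chains that consist of $N$ *cells* followed by a final rising edge. Cell $i$ consists, in order, of a rising edge, a gap with force $X_i^-$, a pocket, a gap with force $X_i^+$, a falling edge, and a gap with force $Y_i$. At the two ends, $Y_0=X_{N+1}^-=0$. There are $4N+1$ follower cutoffs.

Let $Q$ be the box in which all shape coordinates lie in $[-\delta,\delta]$ and
$$\sigma(N+1-i)\le X_i^\pm\le\delta,\qquad \sigma i\le Y_i\le\delta\qquad(1\le i\le N).\tag{A.4}$$

Put $H(s)=\int_0^s\sqrt{2\log(1/u)}\,du$, so that $s\le H(s)\le C\sqrt s$ for small $s$. A gap with force $F$ has length at most $\sqrt{2\log(1/F)}$. Hence, on $Q$,
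$$\sigma\cdot(\text{total length of any }j\text{ cells})\le CH(j\sigma).\tag{A.5}$$

**Step 2: A map from $Q$ to itself.** Take a chain in $Q$, and let $\vartheta=(1-J)/8$. Define truncated remainders $\hat r$ as follows. At the first member of each family, $\hat r=r$. For neighbors $t<t'$, let $\hat r(t')-\hat r(t)$ be the point closest to $r(t')-r(t)$ in the interval with endpoints $\pm\vartheta\sigma(1+D(t,t'))$.

Let $t_0$ be the first leader cutoff, and put
$$u(t)=\sigma(t-t_0)+\sigma k(t)-\hat r(t).$$
We have $|k(t)|\le C$. By Lemma 4(c) and (A.5),
$$|u(t)|\le C(\eta\delta+H(\tau)).\tag{A.6}$$
For neighbors $t<t'$ with $D=D(t,t')$, we have $t'-t=D+O(1)$. Hence
$$|u(t')-u(t)-\sigma D|\le\vartheta\sigma D+C\sigma.\tag{A.7}$$

Now hold $u$ fixed and consider the linear system
$$\Lambda(t)=v+u(t)\quad\text{for every cutoff }t.\tag{A.8}$$
Its unknowns are a number $v$ and a new set of coordinates, again with $Y_0=X^-_{N+1}=0$. We solve it explicitly. All lengths $D$ in this step refer to the given chain.

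At a pocket, subtract each left equation from the corresponding right equation. Since $c_1,c_3\neq0$, this determines the tilt and $X_i^+-X_i^-$. By (A.7) with $D=0$,
$$|e_i|+|X_i^+-X_i^-|\le C\sigma.\tag{A.9}$$

At an edge with follower cutoff $x$ and leader cutoff $y$, subtract $J$ times the leader's equation from the follower's:
$$(b+J)Y-JX=(1-J)v+u(x)-Ju(y).\tag{A.10}$$
Consecutive edges are separated by gaps of total length $D\ge g_\delta$. By (A.7), for small $\delta$ the right side of (A.10) increases from one edge to the next by an amount between $(1-J)\sigma D/2$ and $2\sigma D$.

Two facing edges share the same $Y$. For the two edges of one cell, the values of $X$ differ by $O(\sigma)$, by (A.9). Therefore
$$c\sigma D\le X_i^+-X_{i+1}^-\le C\sigma D,\qquad c\sigma D'\le Y_i-Y_{i-1}\le C\sigma D',\tag{A.11}$$
where $D$ is the outer gap of cell $i$ and $D'$ is the sum of its inner gaps.

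These differences, together with $Y_0=X_{N+1}^-=0$, determine all forces. By (A.5), (A.9) and (A.11), for small $\delta$,
$$cg_\delta\,\sigma(N+1-i)\le X_i^\pm\le CH(\tau),\qquad cg_\delta\,\sigma i\le Y_i\le CH(\tau).\tag{A.12}$$

Next, (A.10) at the first edge determines $v$. The follower's equation at each edge determines its $\zeta$. The averages of the left and right equations at each pocket determine its $\xi$, because $(P_L,P_F)$ is invertible. These operations are reversible, so (A.8) has exactly one solution. By (A.6) and (A.12), $v$ and all new shapes are at most $C(\eta\delta+H(\tau))$ in absolute value.

Choose $\delta$ so small that $cg_\delta\ge1$ and $C\eta\le1/2$. Then choose $\tau$ so that $CH(\tau)\le\delta/2$. The new coordinates lie in $Q$ and depend continuously on the old ones. By Brouwer's theorem there is a fixed point. The next three steps apply to every fixed point.

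**Step 3: The truncation is inactive.** At a fixed point the old and new chains coincide. We claim that this chain is $K$-slow, with $K$ independent of $\delta$, $\tau$, $N$ and $\sigma$.

For tilts and forces, this follows from (A.9) and (A.11). For edge shapes, subtract the followers' equations at consecutive edges and use (A.7) and (A.11). For the vectors $\xi$, subtract the averaged equations at consecutive pockets and use (A.7), (A.9) and (A.11).

Take $\delta$ so small that $C\eta K\le\vartheta$ in Lemma 5. Then no increment of $r$ is truncated, so $\hat r=r$. Translate the chain so that $\sigma t_0=\theta^*+v$. Equation (A.8) becomes
$$I(t)=\theta^*+\Lambda(t)+r(t)=\sigma t+\sigma k(t).$$
Thus every cutoff type is exactly indifferent. It also follows that $|\sigma t-\theta^*|\le C\delta$ at every cutoff. For small $\delta$, therefore, $\theta^*/2<\sigma t<m/2$.

**Step 4: All other types optimize.** Consider the leader first. Fix $R$ larger than the diameter of any block and such that $2\Phi(-R)<\theta^*/2$.

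Suppose that $y$ is more than $R$ from every cutoff. Then $y$ lies in exactly one of $A$ and $S$.

- If $y\in A$, then $y$ is to the right of the first cutoff, so $I_L(y)<\theta^*/2<\sigma y$.
- If $y\in S$, then $y$ is to the left of the last cutoff, so $I_L(y)>1/2>\sigma y$.

Within distance $R$ of a block, $\pi_L$ converges in $C^1$, uniformly as $\delta\to0$, to the function $\theta^*-I_L$ of the isolated block at shape zero. That function is positive exactly on the block's set $A$. Its only zeros are the block's leader cutoffs, and they are simple. So for small $\delta$, $\pi_L$ has the same number of zeros and the same sign pattern there. By Step 3, these zeros are the chain's leader cutoffs. Hence $A=\{\pi_L>0\}$.

For the followers we use the rule of signs (Karlin, 1968). If a piecewise continuous function of polynomial growth is not almost everywhere zero and has $j$ sign changes, then its convolution with a Gaussian density has at most $j$ real zeros, counted with multiplicity.

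The function $\psi(s)=\sigma s-m\mathbf 1_S(s)$ is negative on $S$ and positive off $S$, because $0<\sigma t<m$ at every cutoff. So it has $4N+1$ sign changes. By (A.1), $\pi_F=\phi_\rho*(a\cdot(\phi_\rho*\psi))$ with $a>0$. Applying the rule twice shows that $\pi_F$ has at most $4N+1$ zeros, counted with multiplicity.

The $4N+1$ follower cutoffs are zeros of $\pi_F$. They are therefore its only zeros, and each is simple. Since $\pi_F(x)>0$ for large $x$, we get $S=\{\pi_F<0\}$. By Lemma 1, $(A,S)$ is part of an equilibrium.

**Step 5: The location of the chain.** Consider the first or the last edge. One of its adjacent forces is zero. Call the other $F$, so that $F=X_1^-$ or $F=Y_N$. By Lemma 4 and slowness, both remainders at this edge are at most $\eta(|\zeta|+F)+C\sigma$ in absolute value.

Subtracting the two indifference conditions gives $|\zeta|\le C(F+\sigma)$, because $J<1$. Eliminating $\zeta$ as in (A.10) then gives
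$$(1-J)(\theta_--\theta^*)=-JX_1^-+O(\eta X_1^-+\sigma),$$
$$(1-J)(\theta_+-\theta^*)=(b+J)Y_N+O(\eta Y_N+\sigma).$$
By (A.12), $F\ge cg_\delta N\sigma$. For small $\delta$, it follows that $\theta^*-\theta_-\ge N\sigma$ and $\theta_+-\theta^*\ge N\sigma$. By (A.5), $\theta_+-\theta_-\le C\sqrt{N\sigma}$. This proves Part (i).

*Proof of Part (ii).* Fix $\ell\in(0,2\tau]$. Choose $\tau_1\in(0,\tau)$ such that $C\sqrt{\tau_1}<\ell$. For each $N$, let $\sigma$ range over $[\tau_1/N,\tau/N]$. After an affine identification of $Q$ with a fixed cube, the map of Step 2 is jointly continuous in $\sigma$ and the coordinates.

We use Browder's (1960) theorem: for a continuous family of self-maps of a cube, indexed by a compact interval, the set of pairs (parameter, fixed point) has a connected subset that meets both ends of the interval.

On this subset the length $\theta_+-\theta_-$ is continuous. By Step 5, it is less than $\ell$ at $\sigma=\tau_1/N$ and at least $2\tau$ at $\sigma=\tau/N$. So for some $\sigma_N\in[\tau_1/N,\tau/N]$ there is an equilibrium with $\theta_+-\theta_-=\ell$.

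Pass to a subsequence along which $\theta_-\to\underline\theta$ and $\theta_+\to\overline\theta$. Then $\overline\theta-\underline\theta=\ell$, $\underline\theta\le\theta^*-\tau_1$ and $\overline\theta\ge\theta^*+\tau_1$. In the original units all cutoffs lie within $O(\sigma)$ of $[\theta_-,\theta_+]$. This proves the claims for $\theta<\underline\theta$ and $\theta>\overline\theta$.

Now let $\theta\in(\underline\theta,\overline\theta)$. For large $N$, the point $\theta/\sigma$ lies in some cell $i$. By (A.5),
$$\theta-\theta_-\le CH(i\sigma),\qquad \theta_+-\theta\le CH((N+1-i)\sigma).$$
So $i\sigma$ and $(N+1-i)\sigma$ are bounded away from zero. By (A.4), the forces in cell $i$ are bounded away from zero, and hence the length of that cell is bounded.

The cell contains a unit interval in $A\setminus S$ and a unit interval in $S\setminus A$, both at bounded distance from $\theta/\sigma$. Given $\theta$, the rescaled signals are independent Gaussians with mean $\theta/\sigma$ and fixed variances. Every assignment of the $n+1$ signals to these two intervals therefore has probability bounded away from zero. Each of the three events contains such an assignment. ∎

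### Proof of Proposition 2

Let $q_j(\theta)$ be the probability that follower $j$ shirks after $\mathcal E$ in state $\theta$. If the leader exerts effort with positive probability at $\theta$, then $\theta\ge n^{-1}\sum_iq_i(\theta)$. At such a state, follower $j$'s payoff to effort is
$$\theta-\frac1n\sum_{i\ne j}q_i(\theta)\ge0.$$
It is strictly positive when $\theta>1$, an event that has positive posterior probability after $\mathcal E$ whatever his signal. So every follower type exerts effort after $\mathcal E$.

The leader's payoff to effort is then $\theta$, so she exerts effort exactly when $\theta>0$. After $\mathcal N$ the followers know that $\theta\le0$, and effort pays at most $-1/n$. So they all shirk. The same calculations show that this profile is an equilibrium. ∎

### Proof of Proposition 3

Put $B=(8n\kappa)^{-1/2}$ and $q=\Phi(-B)$. Since $1/\kappa=1+\gamma^2$, we have $q\le e^{-\gamma^2/(16n)}$. Below, "for large $\gamma$" refers to a bound that depends only on $n$. Fix an equilibrium pair $(A,S)$.

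**Step 1: A lower bound on the followers' payoff.** Let $x'$ be another follower's signal. Given $x$, the vector $(x-y,x'-y)$ is Gaussian with unit variances and correlation $\kappa$. Its density at $(s,s')$ is at most
$$(1-\kappa^2)^{-1/2}e^{\kappa(s^2+s'^2)/2}\phi(s)\phi(s').$$
It lies outside the disc $s^2+s'^2\le8B^2$ with probability at most $e^{-4B^2/(1+\kappa)}\le e^{-2B^2}$. Hence
$$\Pr(y\in A,\ x'\in S\mid x)\le\frac{e^{1/(2n)}}{\sqrt{1-\kappa^2}}\int_A\phi(y-x)I_L(y)\,dy+e^{-2B^2}.$$

On $A$ we have $0\le I_L(y)<\sigma y$. Also $me^{1/(2n)}\le e^{-1/(2n)}<1-1/(3n)$. Substituting into (1) gives, for large $\gamma$,
$$\pi_F(x)\ge\sigma\int_A\phi(y-x)\Big(\kappa x+\frac{y}{3n}\Big)dy-e^{-2B^2}.\tag{A.13}$$

**Step 2: The followers exert effort well below the leader's last cutoff.** Let $\bar y=\sup(\mathbb R\setminus A)\ge0$ and $y_1=\max\{\bar y,q/\sigma\}$. We claim that $\pi_F(x)>0$ for all $x\ge y_1-B$.

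For such $x$ and large $\gamma$,
$$\sigma\int_A\phi(y-x)\frac{y}{6n}\,dy\ge\frac{q^2}{6n}>e^{-2B^2}.$$
By (A.13), it is therefore enough to check that
$$\kappa x+\frac1{6n}\mathbb E[y\mid x,\,y\in A]\ge0.\tag{A.14}$$
This is clear for $x\ge0$, which proves the claim when $y_1\ge B$.

If $y_1<B$, the same argument shows that $S\subset(-\infty,0)$. Then $I_L$ is decreasing on $[0,\infty)$, so $A=(\bar y,\infty)$. For $y_1-B\le x<0$ we have $\bar y-x\le B$. Since $\lambda(-s)-s$ is decreasing and asymptotic to $1/s$, for large $\gamma$,
$$\mathbb E[y\mid x,\,y>\bar y]\ge\lambda(-B)-B\ge\frac3{4B}.$$
Also $\kappa x\ge-\kappa B=-1/(8nB)$. These two bounds give (A.14) and prove the claim.

**Step 3: The leader's behavior.** By Step 2, $I_L(y)\le q$ for all $y\ge y_1$. If $\bar y>q/\sigma$, then $y_1=\bar y$, and indifference gives $\sigma\bar y=I_L(\bar y)\le q$, a contradiction. So $y_1=q/\sigma$, and the leader exerts effort whenever $x_L>q$.

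Finally, if $y\in A$ and $y<y_1$, then $I_L(y)<\sigma y<q$. Hence $I_L\le q$ throughout $A$. ∎
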